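\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\{#1\}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Power-of-two sampling with Join-the-Idle-Queue:\\
the exact mean delay under balanced assignment constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs arrive as a Poisson process at $N$ identical servers, sample a server pair from a weighted graph, and join an idle member of the pair if there is one, with ties broken at random. For job sizes with finite variance we determine the stability region of every graph. When all servers are sampled equally often, which is equivalent to stability at all loads below one, we express the mean waiting time exactly in terms of Laplacian eigenvalues. Among these balanced rules, uniform sampling is the unique minimizer at every load. For exponential job sizes we show that no rule, balanced or not, improves on its mean waiting time by more than a fraction $1/N$, and we extend the formula to balanced samples of $d$ servers in heavy traffic.
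\end{abstract}

\noindent\textit{Keywords}: power-of-two, Join-the-Idle-Queue, assignment constraints, Pollaczek--Khinchine formula, graph Laplacian, stochastic comparison.

\section{Introduction}
In many parallel-server systems a job can only be handled by a few servers, for instance the two that store its data. The admissible server pairs then form the edges of a graph, and the traffic mix puts a weight on each edge. The classical power-of-two model corresponds to the complete graph with equal weights. Other graphs lack the symmetry on which its analysis rests, and exact performance results for them are rare.

Cardinaels, Borst and van Leeuwaarden~\cite{CBL} studied the effect of the edge weights in redundancy systems, where the stationary distribution has a product form. At the end of their paper they turn to the Join-the-Idle-Queue (JIQ) policy, under which a job joins an idle server of its pair if possible and a random one otherwise. Having no formulas for this policy, they simulate a four-server system and observe that the complete graph outperforms the ring. Their experiment prompts a quantitative question: \emph{Which features of the graph determine the delay under JIQ, and how large is that delay?}

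We show that the answer lies in the spectrum of the graph. Consider $N$ identical servers with Poisson arrivals, load $\rho<1$, random tie-breaking, and job sizes $B$ with unit mean and finite variance. Call the edge weights \emph{balanced} if all servers are sampled equally often. We prove that the mean waiting time is then
\begin{equation}\label{eq:main}
\E[W]=\frac{\rho^2\,\E[B^2]}{2(1-\rho)}\cdot\frac1N\sum_{k=1}^N\frac{\ell_k^2}{1+\rho\ell_k},
\end{equation}
where $\ell_1,\dots,\ell_N$ are the eigenvalues of the normalized Laplacian of the graph. Like the Pollaczek--Khinchine formula, \eqref{eq:main} is exact and involves only two moments of the job size. For arbitrary weights we obtain the stability region, the utilization of each server and a conservation law for the workloads. These show that the balanced weights are precisely the ones that are stable at all loads below one.

Formula~\eqref{eq:main} implies that uniform sampling is the unique best balanced rule, for every $N$ and every load. It also turns the choice of balanced weights on a given graph into a convex problem. For exponential job sizes we add two results. First, the waiting time under any stable rule is stochastically at least as large as the many-server limit of the waiting time under uniform sampling. Second, the spectral formula remains valid in heavy traffic for balanced samples of any size $d$.

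JIQ was proposed by Lu \emph{et al.}~\cite{Lu}, and most of its theory concerns many-server limits. Stolyar~\cite{Stolyar} and Foss and Stolyar~\cite{FS} treat systems without constraints, and Weng \emph{et al.}~\cite{WZS} treat well-connected compatibility graphs. JIQ within a small random sample is analyzed by Gardner \emph{et al.}~\cite{Gardner} under an asymptotic independence assumption, and many-server stationary limits for such policies are identified by You~\cite{You}. Gupta and Walton~\cite{GW} show that JIQ loses up to a factor two against a central queue in the non-degenerate slowdown regime. For fixed $N$, Zhou \emph{et al.}~\cite{Zhou} prove in a two-server model that JIQ is not heavy-traffic optimal. We are not aware of an earlier exact delay formula for JIQ on finite graphs of arbitrary size. Exact analyses of queues that interact through their idle periods have mostly concerned two queues, as in the coupled-processor model~\cite{FI,KMM}.

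Our main tool is the classical one of setting the stationary drift of a quadratic function to zero. In networks this usually leaves unknown boundary terms, and so yields bounds~\cite{BPT,KK} or heavy-traffic limits~\cite{MS}. Quadratic forms adapted to the reflection matrix also serve as Lyapunov functions for reflected Brownian motions~\cite{Sarantsev}. The observation behind~\eqref{eq:main} is that, for pairs, the JIQ routing rates are an \emph{affine} function of the busy indicators, with a symmetric coefficient matrix. One quadratic form then removes all boundary terms, at every load.

Section~\ref{sec:model} introduces the model and its drift identities, and Section~\ref{sec:results} contains the main results. Section~\ref{sec:discussion} covers design questions, larger samples and what remains open. The more technical proofs are in the appendices.

\section{Model description and preliminaries}\label{sec:model}

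\subsection{Model description}
There are $N\ge2$ servers of unit speed, each with its own First-Come-First-Served queue. The arrival process is Poisson with rate $N\rho>0$. Job sizes are independent copies of a random variable $B>0$ with
\[
\E[B]=1,\qquad \beta:=\tfrac12\E[B^2]<\infty,
\]
so that $\beta=1$ for exponential sizes. Independently of everything else, each job samples the pair $\{i,j\}$, $i\ne j$, with probability $p_{\{i,j\}}$. If exactly one of the two servers is idle, the job joins that server. If both are idle or both are busy, a fair coin decides.

We call $P=(p_e)_e$ a \emph{sampling rule}. The \emph{uniform} rule $P^*$ has $p_e=p^*:=1/\binom N2$ for all pairs $e$. Define
\[
A_{ij}=\tfrac N2\,p_{\{i,j\}},\qquad A_{ii}=0,\qquad s_i=\sum_jA_{ij},\qquad L=\diag(s)-A.
\]
The Laplacian $L$ is symmetric and positive semidefinite, with $L\one=0$ and $\tr L=\sum_is_i=N$. We denote its eigenvalues by $0=\ell_1\le\dots\le\ell_N$.

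Server $i$ is sampled with probability $2s_i/N$, so the rule is \emph{balanced} if $s=\one$. In that case $A$ is a symmetric stochastic matrix and all $\ell_k$ lie in $[0,2]$. Every regular graph with equal weights is balanced. So are the heterogeneous rings of~\cite{CBL}, in which $N\ge4$ is even and the edge probabilities alternate between $2\epsilon/N$ and $2(1-\epsilon)/N$.

The vector $V(t)$ of server workloads is a Markov process, and we call the system \emph{stable} if this process has a stationary distribution. We then write $V$ for the stationary workload vector, $W=W(P)$ for the waiting time before service, and $Q=Q(P)$ for the total number of jobs. A star refers to the uniform rule.

\subsection{Drift identities}
In state $v$, let $b_i=1$ if $v_i>0$ and $b_i=0$ otherwise. Checking the four cases shows that a job with pair $\{i,j\}$ joins server $i$ with probability $(1-b_i+b_j)/2$. The arrival rate at server $i$ is therefore
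\begin{equation}\label{eq:rates}
\lambda_i=\rho\sum_jA_{ij}(1-b_i+b_j),\qquad\text{that is,}\qquad \lambda=\rho s-\rho Lb.
\end{equation}
Introduce the positive definite matrix $G$ and the vector $x$ given by
\begin{equation}\label{eq:Gx}
G=(I+\rho L)^{-1},\qquad x=\rho\,Gs.
\end{equation}
Since $G\one=\one$, we have $\sum_ix_i=N\rho$, and $x=\rho\one$ for balanced rules. By~\eqref{eq:rates}, the workload vector has drift
\begin{equation}\label{eq:drift}
\lambda-b=G^{-1}(x-b).
\end{equation}

The generator of the workload process is
\[
\Gamma f(v)=-\sum_ib_i\,\partial_if(v)+\sum_i\lambda_i\,\E[f(v+B\mathbf e_i)-f(v)].
\]
For $f_H(v)=v^\top Hv$ with $H$ symmetric, it gives
\begin{equation}\label{eq:quad}
\tfrac12\Gamma f_H(v)=v^\top H(\lambda-b)+\beta\sum_iH_{ii}\lambda_i.
\end{equation}
In general this expression contains products $v_ib_j$ with $i\ne j$, whose means are unknown. For $H=G$ they are absent: by~\eqref{eq:drift} and $v_ib_i=v_i$,
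\begin{equation}\label{eq:key}
\tfrac12\Gamma f_G(v)=-\sum_i(1-x_i)v_i+\beta\sum_iG_{ii}\lambda_i.
\end{equation}
The next lemma, proved in Appendix~\ref{app:stationary}, allows us to take expectations in these identities.

\begin{lemma}\label{lem:stationary}
\begin{enumerate}
\item[(a)] There is at most one stationary distribution. If it exists, then $\pr{V=0}>0$ and $\E[\lambda-b]=0$.
\item[(b)] If $x_i<1$ for all $i$, then the system is stable, $V$ has a finite mean, and $\E[\Gamma f_H(V)]=0$ for every symmetric $H$.
\end{enumerate}
\end{lemma}

\section{Main results}\label{sec:results}

\subsection{Stability and mean delay}
We start with the results that hold for all sampling rules.

\begin{theorem}\label{th:general}
Let $P$ be any sampling rule. The system is stable if and only if $x_i<1$ for all $i$. In that case $\pr{V_i>0}=x_i$ and
\begin{equation}\label{eq:conservation}
\sum_i(1-x_i)\,\E[V_i]=\beta\sum_iG_{ii}x_i.
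\end{equation}
The system is stable for all $\rho<1$ if and only if $P$ is balanced.
\end{theorem}

\begin{proof}
In a stable system, Lemma~\ref{lem:stationary}(a) and~\eqref{eq:drift} give $\E[\lambda]=\E[b]=x$, and $x_i<1$ because $\pr{V=0}>0$. The converse is Lemma~\ref{lem:stationary}(b). Taking expectations in~\eqref{eq:key} gives~\eqref{eq:conservation}.

A balanced rule has $x=\rho\one$ and is thus stable for all $\rho<1$. Conversely, suppose that $P$ is stable for all $\rho<1$. Letting $\rho\uparrow1$ shows that all entries of $(I+L)^{-1}s$ are at most one. They sum to $N$, so they all equal one, and $s=(I+L)\one=\one$.
\end{proof}

\begin{remark}
For the path on three servers with two equally likely edges, \eqref{eq:Gx} yields the stability condition $\rho<(1+\sqrt{17})/6\approx0.854$. The redundancy system of~\cite{CBL} on the same graph is stable for all $\rho<1$.
\end{remark}

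For balanced rules the weights on the left of~\eqref{eq:conservation} are equal, so the conservation law determines the mean total workload.

\begin{theorem}\label{th:PK}
Let $P$ be balanced and $\rho<1$. Then
\begin{equation}\label{eq:PK}
\E[W(P)]=\beta\left(\frac{\tr G}{N(1-\rho)}-1\right)
=\frac{\beta\rho^2}{1-\rho}\cdot\frac1N\sum_{k=1}^N\frac{\ell_k^2}{1+\rho\ell_k}.
\end{equation}
For exponential job sizes,
\begin{equation}\label{eq:EQ}
\E[Q(P)]=\frac{\rho}{1-\rho}\,\tr\,(I+\rho L)^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
With $x=\rho\one$, \eqref{eq:conservation} reads $\sum_i\E[V_i]=\beta\rho\tr G/(1-\rho)$. A job that joins server $i$ waits for a time $V_i$, and Poisson arrivals see time averages. Together with~\eqref{eq:quad} for $H=I$, this gives
\[
N\rho\,\E[W]=\sum_i\E[\lambda_iV_i]=\sum_i\E[V_i]-\beta N\rho,
\]
which is the first equality in~\eqref{eq:PK}. For all $\ell,c\ge0$,
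\begin{equation}\label{eq:taylor}
\frac1{1+\rho\ell}=\frac1{1+\rho c}-\frac{\rho(\ell-c)}{(1+\rho c)^2}
+\frac{\rho^2(\ell-c)^2}{(1+\rho c)^2(1+\rho\ell)}.
\end{equation}
Taking $c=0$, summing over the eigenvalues and using $\tr L=N$ yields the second equality. Finally, \eqref{eq:EQ} follows from Little's law, $\E[Q]=N\rho(1+\E[W])$.
\end{proof}

Balanced rules with the same spectrum thus have the same mean waiting time at all loads, even if their graphs are not isomorphic.

\begin{remark}
Give each rooted spanning forest of the graph the weight $\prod\rho A_{ij}$, where the product runs over its edges. By the matrix-forest theorem~\cite{CS}, the coefficient of $z^m$ in $\det(zI+\rho L)$ is the total weight of the forests with $m$ trees. The logarithmic derivative at $z=1$ is $\tr G$, which is therefore the mean number of trees in a forest drawn according to these weights. By~\eqref{eq:EQ}, the system holds on average as many jobs as if each tree of this random forest were pooled into one M/M/1 queue with load $\rho$.
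\end{remark}

\subsection{Comparison of balanced rules}
The uniform rule has $\ell_2=\dots=\ell_N=\bar\ell:=N/(N-1)$, so that
\begin{equation}\label{eq:uniform}
\E[W^*]=\frac{\beta\rho^2}{(1-\rho)(1+\rho-1/N)}.
\end{equation}

\begin{corollary}\label{cor:compare}
Let $P$ be balanced and $\rho<1$.
\begin{enumerate}
\item[(a)] The excess delay over uniform sampling equals
\begin{equation}\label{eq:excess}
\E[W(P)]-\E[W^*]=\frac{\beta\rho^2}{N(1-\rho)(1+\rho\bar\ell)^2}
\sum_{k=2}^N\frac{(\ell_k-\bar\ell)^2}{1+\rho\ell_k},
\end{equation}
and is strictly positive unless $P=P^*$.
\item[(b)] $\E[W(P)]\le 2\beta\rho^2/((1-\rho)(1+2\rho))$, with equality when the graph consists of disjoint pairs.
\item[(c)] $\E[W(P)]$ is a strictly convex function on the set of balanced rules.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Sum~\eqref{eq:taylor} with $c=\bar\ell$ over $k\ge2$. The linear terms cancel, and~\eqref{eq:excess} follows from~\eqref{eq:PK}. The Laplacian $L^*$ of $P^*$ acts as multiplication by $\bar\ell$ on the orthogonal complement of $\one$. Hence
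\begin{equation}\label{eq:frob}
\sum_{k=2}^N(\ell_k-\bar\ell)^2=\tr\,(L-L^*)^2=\frac{N^2}{2}\sum_e(p_e-p^*)^2,
\end{equation}
where $e$ runs over all pairs. This vanishes only for $P=P^*$.

(b) On $[0,2]$ we have $\ell^2/(1+\rho\ell)\le2\ell/(1+2\rho)$, and $\sum_k\ell_k=N$. Equality holds at $0$ and $2$, which are the eigenvalues of an isolated pair.

(c) The map $P\mapsto L$ is linear and injective. The second derivative of $\tr G$ when $L$ moves in a symmetric direction $\Delta\ne0$ is $2\rho^2\tr(G\Delta G\Delta G)$. This is $2\rho^2$ times the squared Frobenius norm of $G^{1/2}\Delta G$, and so it is positive.
\end{proof}

The argument in part (a) is familiar from Kiefer's theory of optimal experimental designs~\cite{Kiefer}. The four-server ring simulated in~\cite{CBL} has eigenvalues $0,1,1,2$. By Little's law, its mean number of jobs exceeds that of the complete graph by exactly
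\[
\frac{2\beta\rho^3}{(1-\rho^2)(1+2\rho)(3+4\rho)}.
\]

\begin{remark}
For every balanced $P\ne P^*$, the excess~\eqref{eq:excess} is of order $1/(1-\rho)$ as $\rho\uparrow1$. The graph therefore affects the leading heavy-traffic term under JIQ, whereas a broad class of redundancy systems share one heavy-traffic limit~\cite{CBL2}. The effect is bounded, however. By~\eqref{eq:uniform} and part (b),
\[
1\le\frac{\E[W(P)]}{\E[W^*]}<\frac{2(1+\rho)}{1+2\rho},
\]
and the upper bound decreases from $2$ in light traffic to $4/3$ in heavy traffic.
\end{remark}

\subsection{A stochastic bound for arbitrary rules}
For unbalanced rules, \eqref{eq:conservation} no longer determines the mean delay. With exponential job sizes we can still bound the entire waiting time distribution. Let $Q_i$ be the stationary number of jobs at server $i$. The following two lemmas are proved in Appendix~\ref{app:bound}.

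\begin{lemma}\label{lem:assoc}
In a stable system with exponential job sizes,
$\pr{Q_i\ge k,\ Q_j\ge1}\ge x_j\,\pr{Q_i\ge k}$ for all $i$, $j$ and $k$.
\end{lemma}

\begin{lemma}\label{lem:entropy}
In a stable system, $x^\top Ax\ge N\rho^2$.
\end{lemma}

\begin{theorem}\label{th:bound}
Let the job sizes be exponential, and let $P$ be any rule for which the system is stable. Then
\begin{equation}\label{eq:st}
\pr{W(P)>t}\ge\rho^2\mathrm{e}^{-(1-\rho^2)t}\qquad\text{for all }t\ge0.
\end{equation}
In particular,
\[
\E[W(P)]\ge\frac{\rho^2}{1-\rho^2}=\left(1-\frac1{N(1+\rho)}\right)\E[W^*].
\]
\end{theorem}

\begin{proof}
Equating up- and downcrossing rates gives $\pr{Q_i=m+1}=\E[\lambda_i;Q_i=m]$. Summing over $m\ge k$, we find
\begin{equation}\label{eq:crossing}
\pr{Q_i\ge k+1}=\E[\lambda_i;Q_i\ge k].
\end{equation}
When server $i$ is busy, \eqref{eq:rates} reduces to $\lambda_i=\rho\sum_jA_{ij}b_j$. Put $y=\rho Ax$. For $k\ge1$, Lemma~\ref{lem:assoc} now gives $\pr{Q_i\ge k+1}\ge y_i\pr{Q_i\ge k}$, and hence $\pr{Q_i\ge k+1}\ge x_iy_i^k$.

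Let $K$ be the number of jobs that an arrival finds at the server it joins. The numbers $x_i/(N\rho)$ sum to one. By~\eqref{eq:crossing}, Jensen's inequality and Lemma~\ref{lem:entropy}, for $k\ge1$,
\[
\pr{K\ge k}=\frac1{N\rho}\sum_i\E[\lambda_i;Q_i\ge k]
\ge\sum_i\frac{x_i}{N\rho}\,y_i^k
\ge\left(\frac{x^\top Ax}{N}\right)^k\ge\rho^{2k}.
\]
Given $K$, the waiting time is a sum of $K$ independent unit exponentials. It therefore dominates the waiting time in an M/M/1 queue with arrival rate $\rho^2$ and unit service rate, which is~\eqref{eq:st}. Integrating over $t$ and using~\eqref{eq:uniform} gives the last claim.
\end{proof}

Let $W_\infty$ have the tail on the right of~\eqref{eq:st}. This is the law that one obtains by treating the servers as independent, as in~\cite{Gardner}. Theorems~\ref{th:PK} and~\ref{th:bound} together give the exact error of that approximation.

\begin{corollary}\label{cor:wasserstein}
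For exponential job sizes, balanced $P$ and $\rho<1$,
\[
\int_0^\infty\bigl|\pr{W(P)>t}-\pr{W_\infty>t}\bigr|\,\mathrm dt
=\frac{\rho^2}{(1-\rho)(1+\rho)^2}\cdot\frac1N\sum_{k=1}^N\frac{(\ell_k-1)^2}{1+\rho\ell_k}.
\]
Along a sequence of balanced rules at a fixed load, this distance tends to zero if and only if $N\sum_ep_e^2\to0$.
\end{corollary}

\begin{proof}
By~\eqref{eq:st} the integral equals $\E[W(P)]-\rho^2/(1-\rho^2)$. Evaluate it using~\eqref{eq:PK} and~\eqref{eq:taylor} with $c=1$. For the last claim, note that $1\le1+\rho\ell_k\le3$ and $\sum_k(\ell_k-1)^2=\tr A^2=\frac12N^2\sum_ep_e^2$.
\end{proof}

In particular, $W^*$ converges in distribution to $W_\infty$ as $N\to\infty$. For exponential job sizes, uniform sampling is thus asymptotically optimal in the stochastic order among \emph{all} rules. The same holds for equally weighted regular graphs whose degrees tend to infinity.

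\section{Discussion}\label{sec:discussion}

\subsection{Design implications}
Suppose that the admissible pairs are prescribed and support a balanced rule. By Corollary~\ref{cor:compare}(c), the best balanced rule is unique and solves a convex program. Uniqueness forces it to share all symmetries of the constraint graph. On a regular edge-transitive graph, such as a ring or a square torus, equal weights are therefore the best balanced choice. Likewise, the mean delay of a heterogeneous ring is strictly increasing in $|\epsilon-1/2|$.

For redundancy systems, Cardinaels \emph{et al.}~\cite{CBL} propose to minimize the light-traffic coefficient $\alpha_2(P)=\sum_{e,f}p_ep_f/(2|e\cup f|)$. Distinguishing the three values of $|e\cap f|$ gives
\[
\alpha_2(P)=\frac18+\frac1{6N^2}\sum_is_i^2+\frac1{24}\sum_ep_e^2,
\]
so that $\alpha_2(P)-\alpha_2(P^*)=\frac1{24}\sum_e(p_e-p^*)^2$ for balanced rules. Combining this with~\eqref{eq:excess}, \eqref{eq:frob} and $1\le1+\rho\ell_k\le1+2\rho$ shows that, under JIQ, their guideline carries a guarantee at every load.

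\begin{corollary}
If $P'$ minimizes $\alpha_2$ over a family of balanced rules on $N$ servers, then for all $P$ in the family and all $\rho<1$,
\[
\E[W(P')]-\E[W^*]\le(1+2\rho)\bigl(\E[W(P)]-\E[W^*]\bigr).
\]
\end{corollary}

Alternatively, the graph may be chosen freely, subject to a limit on the number of partners of each server. For balanced rules,
\begin{equation}\label{eq:walk}
G=\frac1{1+\rho}\sum_{n\ge0}\left(\frac{\rho}{1+\rho}\right)^nA^n.
\end{equation}
By~\eqref{eq:PK}, the delay thus increases with the return probabilities of the random walk on the graph, which suggests avoiding short cycles. The next proposition, proved in Appendix~\ref{app:tree}, confirms this.

\begin{proposition}\label{prop:tree}
Let $D\ge2$ and $\rho<1$. Over all $N$ and all balanced rules in which each server has at most $D$ partners, the infimum of $\E[W(P)]$ is $\beta\bigl(g_D/(1-\rho)-1\bigr)$, where
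\[
g_D=\frac{2(D-1)}{(D-2)(1+\rho)+\sqrt{D^2(1+\rho)^2-4(D-1)\rho^2}}.
\]
It is approached by equally weighted $D$-regular graphs whose girth tends to infinity.
\end{proposition}

Table~\ref{tab:ratio} compares several graphs. The ring attains $g_2=(1+2\rho)^{-1/2}$ in the limit. For the torus we use~\eqref{eq:walk} with the limiting return probabilities $\binom{2n}{n}^216^{-n}$ at time $2n$. At the loads shown, the torus is within $0.3\%$ of the best balanced design with four partners.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & $\rho\downarrow0$ & $\rho=0.5$ & $\rho=0.8$ & $\rho\uparrow1$\\ \hline
disjoint pairs      & 2.000 & 1.500 & 1.385 & 1.333\\
homogeneous ring    & 1.500 & 1.243 & 1.182 & 1.155\\
square torus        & 1.250 & 1.119 & 1.087 & 1.073\\
infimum for $D=4$   & 1.250 & 1.117 & 1.085 & 1.070
\end{tabular}
\caption{The limit of $\E[W(P)]/\E[W^*]$ as $N\to\infty$. It does not depend on the job size distribution.}
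\label{tab:ratio}
\end{table}

\subsection{Larger samples and open problems}
Now let each job sample a set $e$ of $d$ servers with probability $p_e$, where $2\le d\le N$. The job joins a uniformly chosen idle server in $e$ if there is one, and a uniformly chosen server in $e$ otherwise. Call the rule balanced if each server is sampled with probability $d/N$, and for such rules put
\[
A_{ij}=\frac Nd\sum_{e\supseteq\{i,j\}}p_e\quad(i\ne j),\qquad A_{ii}=0,\qquad L=(d-1)I-A.
\]
Then $L$ is again a Laplacian, and for $d=2$ it is the one used above. For $d\ge3$ the routing rates are no longer affine in $b$. The deviation only occurs when at least two servers are idle, and we show in Appendix~\ref{app:HT} that it is negligible in heavy traffic.

\begin{theorem}\label{th:HT}
For exponential job sizes and a fixed balanced rule with samples of size $d$,
\[
\lim_{\rho\uparrow1}(1-\rho)\,\E[Q]=\tr\,(I+L)^{-1}\ \ge\ 1+\frac{(N-1)^2}{dN-1}.
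\]
Equality holds if and only if all server pairs are equally likely to be contained in the sample.
\end{theorem}

Uniform sampling attains this bound, and so does any balanced incomplete block design. For $d=N$ the policy is ordinary JIQ, and the limit is $2N/(N+1)$, against $1$ for a central queue. This quantifies, for Poisson arrivals and exponential sizes, the suboptimality found in~\cite{Zhou}. For large $N$ it agrees with the factor two in~\cite{GW}.

Two questions for $d=2$ remain open. We have not excluded that an unbalanced rule beats uniform sampling at some load, although for exponential sizes Theorem~\ref{th:bound} limits the gain in mean waiting time to a fraction $1/(N(1+\rho))$. Also, the simulations in~\cite{CBL} suggest that $Q^*$ is stochastically smaller than $Q(P)$ for fixed $N$, whereas Corollary~\ref{cor:compare} only orders the means.

\begin{appendices}
\numberwithin{equation}{section}

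\section{Proof of Lemma~\ref{lem:stationary}}\label{app:stationary}
Write $|v|=\sum_i|v_i|$, and let $U_t$ be $Nt$ plus the total work that arrives in $(0,t]$. This variable is square integrable, independent of $V(0)$, and bounds $|V(u)-V(0)|$ for $u\le t$. Hence Dynkin's formula
\begin{equation}\label{eq:dynkin}
\E_v[f(V(t))]-f(v)=\int_0^t\E_v[\Gamma f(V(u))]\,\mathrm du
\end{equation}
holds for all polynomials $f$ of degree at most two. We use two further facts.

First, from any state with $|v|\le T$, the system is empty at time $T$ with probability at least $\mathrm e^{-N\rho T}$, since it suffices that no job arrives.

Second, if $X$ and $Y$ have the same law and $X-Y$ is integrable, then $\E[X-Y]=0$. To see this, truncate both variables to $[-n,n]$ and apply dominated convergence.

(a) By the first fact, a stationary distribution gives positive mass to the empty state. A stationary process almost surely visits some bounded set at arbitrarily large times, so it almost surely reaches the empty state. The process regenerates there. Any stationary distribution therefore equals the normalized occupation measure of a regeneration cycle, which proves uniqueness. Applying the second fact to $V_i(1)$ and $V_i(0)$, and then~\eqref{eq:dynkin} with $f(v)=v_i$, gives $\E[\lambda_i-b_i]=0$.

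(b) Let $\eta=\min_i(1-x_i)>0$. Since $G_{ii}\le1$ and $\sum_i\lambda_i=N\rho$, \eqref{eq:key} gives $\frac12\Gamma f_G(v)\le-\eta|v|+\beta N\rho$. As $f_G\ge0$, \eqref{eq:dynkin} implies
\begin{equation}\label{eq:average}
\frac1t\int_0^t\E_0|V(u)|\,\mathrm du\le m:=\frac{\beta N\rho}{\eta}\qquad\text{for all }t>0.
\end{equation}
By Markov's inequality, the time average of $\mathbb P_0\{|V(u)|\le2m\}$ is at least $1/2$. By the first fact, the time average of $\mathbb P_0\{V(u)=0\}$ then has a positive lower limit. Each visit to the empty state lasts $1/(N\rho)$ on average, so by renewal theory the regeneration cycle has a finite mean. The system is thus stable, and~\eqref{eq:average} yields $\E|V|\le m$.

In stationarity, $|f_H(V(1))-f_H(V(0))|$ is at most a constant times $(|V(0)|+U_1)U_1$, which is integrable. The second fact and~\eqref{eq:dynkin} give $\E[\Gamma f_H(V)]=0$.\qed

\section{Proofs of Lemmas~\ref{lem:assoc} and~\ref{lem:entropy}}\label{app:bound}
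\begin{proof}[Proof of Lemma~\ref{lem:assoc}]
We use the following theorem of Harris~\cite{Harris}. Suppose that a continuous-time Markov chain on a finite partially ordered set is stochastically monotone, jumps only between comparable states, and starts from a fixed state. Then, at any time, any two increasing functions of the state have a nonnegative covariance.

Consider the queue length chain on $\{0,\dots,n\}^N$ in which a job is lost if it is routed to a server holding $n$ jobs. Each jump changes one coordinate by one. If $q\le q'$ and $q_i=q_i'$, then the departure rates at server $i$ are equal in the two states, and by~\eqref{eq:rates} the arrival rate at $i$ is at least as large in $q'$ as in $q$. Letting two copies make the same jump as often as possible therefore preserves their order. So the chain is monotone, and Harris' theorem applies.

Start from the empty state. The events $\{Q_i(t)\ge k\}$ and $\{Q_j(t)\ge1\}$ are then nonnegatively correlated. Let first $n\to\infty$ and then $t\to\infty$, and recall that $\pr{Q_j\ge1}=x_j$.
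\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
We have $x\ge0$ and $(1+\rho s_i)x_i=\rho s_i+\rho(Ax)_i$, so $x_i>0$ if and only if $s_i>0$. The sums below run over these servers. The weights $A_{ij}/N$ sum to one, so concavity of the logarithm gives
\[
\log\frac{x^\top Ax}{N}\ge\frac1N\sum_{i,j}A_{ij}\log(x_ix_j)=\frac2N\sum_is_i\log x_i.
\]
Since $\rho s=x+\rho Lx$,
\[
\rho\sum_is_i\log x_i=\sum_ix_i\log x_i+\rho\sum_{i<j}A_{ij}(x_i-x_j)(\log x_i-\log x_j).
\]
Every term of the last sum is nonnegative. The first sum on the right is at least $N\rho\log\rho$, because $z\log z$ is convex on $[0,\infty)$, with value $0$ at $0$, and $x_1,\dots,x_N$ have mean $\rho$. Hence $\log(x^\top Ax/N)\ge2\log\rho$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}
Let $L_D$ be the Laplacian of the infinite $D$-regular tree with root $o$ and all edge weights equal to $1/D$, and put $h=(I+\rho L_D)^{-1}\mathbf e_o$. The return probabilities of the random walk on this tree have generating function $2(D-1)/\bigl(D-2+\sqrt{D^2-4(D-1)z^2}\,\bigr)$; see Kesten~\cite{Kesten}. By the expansion~\eqref{eq:walk}, $h(o)=g_D$.

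In view of~\eqref{eq:PK}, the lower bound follows if $G_{ii}\ge g_D$ for every server $i$. Lift the weights $A$ to the universal covering tree of the component of $i$, with root $o$ above $i$. Enlarge this tree to a $D$-regular one by attaching the missing branches with edges of weight zero. Inside these branches, choose nonnegative weights that sum to one at every vertex, working away from the root. Call the resulting Laplacian $\tilde L$. Closed walks of positive weight at $o$ project to distinct closed walks at $i$ of the same weight. By~\eqref{eq:walk} and the Cauchy--Schwarz inequality,
\[
G_{ii}\ge\langle\mathbf e_o,(I+\rho\tilde L)^{-1}\mathbf e_o\rangle
\ge\frac{h(o)^2}{\langle h,(I+\rho\tilde L)h\rangle}.
\]
Let $\omega_n$ be the total weight of the edges between levels $n$ and $n+1$. The weights at each vertex sum to one, so $\omega_0=1$ and $\omega_{n-1}+\omega_n=D(D-1)^{n-1}$. Thus $\omega_n=(D-1)^n$, whatever the individual weights are. Since $h$ is constant on each level, the denominator equals $\langle h,(I+\rho L_D)h\rangle=h(o)$. This proves $G_{ii}\ge g_D$.

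In an equally weighted $D$-regular graph of girth $\gamma$, the return probabilities agree with those of the tree at all times $n<\gamma$. Then~\eqref{eq:walk} gives $G_{ii}\le g_D+2^{-\gamma}$. Such graphs exist for arbitrarily large $\gamma$~\cite{ES}.\qed

\section{Proof of Theorem~\ref{th:HT}}\label{app:HT}
In this appendix $\Gamma$ is the generator of the queue length chain, $\delta=1-\rho$, and $J$ is the number of idle servers. Constants may depend on $N$ but not on $\rho$.

A busy server only receives a job when the entire sample is busy, so its arrival rate is at most $\rho$. Hence $\Gamma\sum_iq_i^2\le-2\delta\sum_iq_i+2N$, and the chain is positive recurrent. The level-crossing identity~\eqref{eq:crossing} still holds and gives $\pr{Q_i\ge k+1}\le\rho^k$. It follows that $\E[Q^2]=O(\delta^{-2})$, and that $\E[\Gamma f]=0$ for all $f$ of polynomial growth.

Level crossing for the total number of jobs reads $N\rho\,\pr{Q=k}=\E[N-J;Q=k+1]$. Summing over $k$ with weights $1$ and $(k+1)^2$ yields
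\begin{equation}\label{eq:moments}
\E[J]=N\delta,\qquad \E[JQ^2]\le N\delta\,\E[Q^2]=O(1/\delta).
\end{equation}
The next lemma is a discrete counterpart of the boundary property of Reiman and Williams~\cite{RW}, and uses their idea of a downward induction over the faces of the orthant.

\begin{lemma}\label{lem:corner}
Under the assumptions of Theorem~\ref{th:HT}, $\pr{J\ge2}=o(\delta)$ as $\rho\uparrow1$.
\end{lemma}

\begin{proof}
For a set $S$ of servers, put $Z_S=\sum_{i\in S}Q_i$. We show that $\pr{Z_S=0}=o(\delta)$ whenever $|S|\ge2$, assuming this for all strictly larger sets.

Suppose that $1,2\in S$, and let $f(q)=(q_1^2+q_2^2)^{1/2}$. When $J=0$, every queue moves up at rate $1-\delta$ and down at rate one. Since $\partial_1^2f=q_2^2/f^3$ and $f$ is $1$-Lipschitz, the second difference of $f$ in direction $1$ is then at least $q_2^2/(f+1)^3$, and similarly in direction $2$. Using $1\le f\le Z_S$, we obtain on $\{J=0\}$
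\[
\Gamma f\ge\frac{f^2}{(f+1)^3}-2\delta\ge\frac1{4(1+Z_S)}-2\delta.
\]
In all other states $\Gamma f\ge-2N$, and these states have total probability at most $N\delta$. As $\E[\Gamma f]=0$, there is a constant $C$ such that
\begin{equation}\label{eq:inverse}
\E\bigl[1/(1+Z_S)\bigr]\le C\delta.
\end{equation}

When all servers outside $S$ are busy, each of them receives jobs at rate at most $\rho$, so $Z_S$ increases at rate at least $\rho|S|$. In every state it decreases at rate at most $|S|$. Level crossing for $Z_S$ therefore gives
\[
\pr{Z_S=k+1}\ge\rho\,\pr{Z_S=k}-\sum_{j\notin S}\pr{Z_S=k,\ Q_j=0}.
\]
From a state with $Z_S=k$ and $Q_j=0$, all servers in $S\cup\{j\}$ are idle one time unit later if no job arrives and the $k$ jobs finish. The probability of this is at least a positive constant that depends only on $k$ and $N$. By stationarity and the induction hypothesis, the last sum is thus $o(\delta)$ for fixed $k$. If $|S|=N$, the sum is empty.

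It follows that $\pr{Z_S=k}\ge\rho^k\,\pr{Z_S=0}-o(\delta)$ for every fixed $k$. Inserting this in~\eqref{eq:inverse} gives, for every $n$,
\[
\Bigl(1+\frac12+\dots+\frac1n\Bigr)\limsup_{\rho\uparrow1}\frac{\pr{Z_S=0}}{\delta}\le C.
\]
Letting $n\to\infty$ completes the induction. A union bound over the sets $S$ of size two proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:HT}]
If no server is idle, then $\lambda=\rho\one$. If only server $j$ is idle, then $\lambda_j=\rho d$ and $\lambda_i=\rho(1-A_{ij})$ for $i\ne j$. Hence $\lambda=\rho\one-\rho Lb+\xi$, where $\xi$ is bounded and vanishes unless $J\ge2$. With $G=(I+\rho L)^{-1}$, the computation leading to~\eqref{eq:key} now gives
\[
\Gamma(q^\top Gq)=-2\delta\sum_iq_i+2q^\top G\xi+\sum_iG_{ii}(\lambda_i+b_i).
\]
The mean of the middle term is bounded in absolute value by a constant times
\[
\E[Q;J\ge2]\le\bigl(\E[JQ^2]\,\pr{J\ge2}\bigr)^{1/2},
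\]
which tends to zero by~\eqref{eq:moments} and Lemma~\ref{lem:corner}. Moreover, $\E[\lambda_i]=\E[b_i]\to1$. Taking expectations, we conclude that $\delta\,\E[Q]\to\tr\,(I+L)^{-1}$.

Apart from the eigenvalue $0$ belonging to $\one$, the matrix $L$ has $N-1$ nonnegative eigenvalues with sum $N(d-1)$. Jensen's inequality gives the stated lower bound. Equality holds exactly when these eigenvalues coincide, that is, when all off-diagonal entries of $A$ are equal.
\end{proof}

\end{appendices}
\end{document}
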